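# Exact Lipschitz Rates of the Fenchel Biconjugacy on its Whole Domain

Claude

*Autonomous unpublished manuscript*

We compute the best Lipschitz rate of the biconjugacy on the trace of any ball on its domain, the center being in the domain, in the space of positively homogeneous functions bounded on the unit ball of a normed space. We also characterize the functions around which the biconjugacy is Lipschitzian. For a continuous function on a space of finite dimension at least two, the condition is positive definiteness on each hyperplane, up to a linear form. As an application, we find the exact Lipschitz modulus of the Minkowski difference of compact convex subsets of a Euclidean space.

*Keywords:* Biconjugate, Hausdorff distance, Hoffman constant, Lipschitz modulus, Minkowski difference, support function

*2020 Mathematics Subject Classification:* 49J53, 52A20, 52A41, 90C31

Throughout, $X$ is a real normed space of dimension $d$, $1\le d\le\infty$, with closed unit ball $U$, unit sphere $S$ and norm function $j:=\|\cdot\|$. Let $H$ be the Banach space of positively homogeneous functions $h:X\to\mathbb R$ for which $\|h\|:=\sup_U|h|$ is finite, and let $B(h,\rho)$ denote its open balls. The biconjugate of $h\in H$ is
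$$h^{**}(x)=\sup\{\langle x^*,x\rangle : x^*\in\partial h\},\qquad \partial h:=\{x^*\in X^*: x^*\le h\}.$$
It belongs to $H$ if $\partial h\neq\emptyset$ and is identically $-\infty$ otherwise. Thus the domain of the biconjugacy is the closed convex cone
$$P:=\{h\in H:\partial h\ne\emptyset\}.$$
The interior $P_0$ of $P$ consists of the *transdefinite positive* functions of [12], those for which $h\ge x^*+\alpha j$ for some $x^*\in X^*$ and $\alpha>0$. For $h\in P$, let $\operatorname{Lip}(h,\rho)\in[0,\infty]$ be the least Lipschitz rate of $f\mapsto f^{**}$ on $B(h,\rho)\cap P$, and let $\operatorname{lip}(h):=\inf_{\rho>0}\operatorname{Lip}(h,\rho)$ be the *modulus* at $h$. A mapping has a property *around* a point if it has it on some neighborhood of that point relative to its domain.

Penot [12, Prop. 1.2] proved that if $X$ is Euclidean, $d<\infty$ and $0<\rho<\pi(h):=\inf h(S)$, then
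$$\operatorname{Lip}(h,\rho)\le (d+1)\,\frac{\|h\|+\rho}{\pi(h)-\rho},\tag{1}$$
and he deduced that the biconjugacy is locally Lipschitzian on $P_0$. The factor $d+1$ can be removed by a known homothety argument; see [14] and, for Minkowski differences, [13] and the proof of [2, Thm. 3.1].

Further information comes from the theory of linear inequalities, since $\partial h$ is the solution set of the system $\langle x^*,u\rangle\le h(u)$, $u\in S$. The modulus of the Aubin property at a given solution is computed in [5] and [7] under the strong Slater condition, which here means $h\in P_0$. Hoffman's constant [9] needs no such condition, and exact formulas for it are available for finite systems [3] and for continuous semi-infinite ones [4]. However, it takes all right-hand sides into account at once, and for our system it is infinite as soon as $d\geq 2$.

We replace (1) by an equality, valid in every normed space, for every $h\in P$ and every $\rho>0$ (Theorem 1.3). It can be read as a localized Hoffman formula. We then determine all the points of $P$ around which the biconjugacy is Lipschitzian (Theorem 1.5). When $d<\infty$, mere continuity around a point turns out to be enough. For continuous $h$ and $2\le d<\infty$, the exact condition is transdefiniteness *on each hyperplane* (Theorem 1.6). It is satisfied by a dense open set of the continuous functions in the boundary of $P$, where the results based on Slater's condition do not apply. For continuous $h$ and $d=\infty$, on the contrary, Penot's condition is necessary. In Section 2 we treat the Minkowski difference without assuming that it has interior points.

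Our upper estimates use the slope technique of Azé and Corvellec [1]. Conditions on positively dependent active constraints, akin to ours, occur in Luo and Tseng's study of finite systems with perturbed coefficients [11], and in the Nürnberger-type condition for the stability of minimizers [6]. To our knowledge, the exact rate on balls, the characterizations at boundary points and the results of Section 2 are new.

## 1. Exact local Lipschitz behavior

For a nonempty subset $T$ of $S$ we set
$$\delta(T):=\operatorname{dist}(0,\operatorname{co}T)\in[0,1].$$
This quantity is nonexpansive for the Hausdorff distance $d_H$. If $\delta(T)>0$, the separation theorem gives $y^*\in X^*$ with $\|y^*\|=1$ and $y^*\ge\delta(T)$ on $T$.

A *free* set is a nonempty, finite, linearly independent subset of $S$. A free set $F$ is *flat* if some $y^*$ of norm one, called a *normal* of $F$, is equal to $\delta(F)$ on $F$.

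**Lemma 1.1.** *(a) If $\emptyset\ne T\subset S$ and $0\notin\operatorname{co}T$, then $\delta(T)$ is the infimum of $\delta(F)$ over the free sets $F\subset T$.*

*(b) Each free set $F$ contains a flat set $F'$ with $\delta(F')=\delta(F)$.*

*(c) Let $F$ be flat with normal $y^*$, and let $f,g\in P$, $x^*\in\partial f$, $\eta>0$. If $g\le x^*-\eta y^*$ on $F$, then $\|f^{**}-g^{**}\|\ge\eta$.*

**Proof.** (a) Let $v\in\operatorname{co}\{u_1,\dots,u_n\}$ with $u_i\in T$. The polyhedron $\{s\in\mathbb R^n_+:\sum s_iu_i=v\}$ is bounded, because $\delta(\{u_1,\dots,u_n\})>0$. So $\sum s_i$ attains its maximum $\mu\ge1$ at an extreme point. The $u_i$ corresponding to the nonzero coordinates of this point form a free set $F$, and $v/\mu\in\operatorname{co}F$. Hence $\delta(F)\le\|v\|$. The reverse inequality between the two infima is clear.

(b) Let $v$ be a point of least norm in $\operatorname{co}F$, and let $F'$ be the set of elements of $F$ having a positive coefficient in $v$. Take $y^*$ of norm one with $y^*\ge\delta(F)$ on $F$. Since $\langle y^*,v\rangle\le\|v\|=\delta(F)$, equality holds on $F'$.

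(c) With $v$ as in (b), the sublinearity of $g^{**}\le g$ gives
$$g^{**}(v)\le\langle x^*,v\rangle-\eta\delta(F)\le f^{**}(v)-\eta\|v\|,$$
and $v\ne0$. □

For $g\in H$ and $z^*\in X^*$ let $m_g(z^*):=\sup_{u\in S}(\langle z^*,u\rangle-g(u))$, so that $\partial g=\{m_g\le0\}$. The next lemma is a slope criterion in the manner of [1].

**Lemma 1.2.** *Let $g\in H$ and $\varepsilon,\lambda>0$. Suppose that, whenever $0<m_g(z^*)\le\varepsilon$, there is $\theta\in\,]0,m_g(z^*)[$ for which*
$$T_\theta:=\{u\in S:\langle z^*,u\rangle-g(u)>\theta\}$$
*satisfies $\delta(T_\theta)>1/\lambda$. Then $\operatorname{dist}(x^*,\partial g)\le\lambda\varepsilon$ for every $x^*\le g+\varepsilon j$.*

**Proof.** Ekeland's principle [8], applied to the continuous function $\varphi:=\max(m_g,0)$ on the Banach space $X^*$, yields $z^*$ such that
$$\varphi(z^*)+\lambda^{-1}\|z^*-x^*\|\le\varphi(x^*)\le\varepsilon,\qquad \varphi\ge\varphi(z^*)-\lambda^{-1}\|\cdot-z^*\|.$$
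It is enough to show that $m:=\varphi(z^*)$ is zero. If not, take $\theta$ as in the statement, put $\delta:=\delta(T_\theta)$, and choose $y^*$ of norm one with $y^*\ge\delta$ on $T_\theta$. For $t:=(m-\theta)/2$, the function $z^*-ty^*-g$ is at most $m-t\delta$ on $T_\theta$, and at most $\theta+t=m-t\le m-t\delta$ on $S\setminus T_\theta$. Thus $\varphi(z^*-ty^*)\le m-t\delta<m-t/\lambda$, a contradiction. □

Given $h\in P$ and $\rho>0$, we call a nonempty finite set $F\subset S$ a *$\rho$-contact set* of $h$ if there are $x^*\in X^*$ and $r\in[0,\rho[$ such that
$$x^*\le h+rj\ \text{ on }X,\qquad x^*\ge h-r\ \text{ on }F.\tag{2}$$
The first inequality implies $\|x^*\|\le\|h\|+r$. The continuous function $m_h$ takes nonpositive and positive values, so it vanishes somewhere; hence some singleton is a $\rho$-contact set. We set
$$\sigma(h,\rho):=\inf\{\delta(F): F\text{ is a free $\rho$-contact set of }h\}\in[0,1],$$
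and we agree that $1/0=\infty$.

**Theorem 1.3.** *For every normed space $X\neq\{0\}$, every $h\in P$ and every $\rho>0$,*
$$\operatorname{Lip}(h,\rho)=\frac1{\sigma(h,\rho)}.$$
*If $\sigma(h,\rho)=0$, then the biconjugacy is not uniformly continuous on $B(h,\rho')\cap P$ for any $\rho'>\rho$.*

**Proof.** Write $\sigma:=\sigma(h,\rho)$. Assume first that $\sigma>0$, and let $\lambda>1/\sigma$. Consider distinct $f,g\in P$ for which $\varepsilon:=\|f-g\|$ satisfies
$$r:=\max(\|f-h\|,\|g-h\|)+\varepsilon<\rho.\tag{3}$$
Let $0<m_g(z^*)\le\varepsilon$ and $\theta:=m_g(z^*)/2$. For any $a^*\in\partial g$ we have $z^*-a^*>\theta$ on $T_\theta$, so $0\notin\operatorname{co}T_\theta$. Moreover $z^*\le g+\varepsilon j\le h+rj$ on $X$, and $z^*\geq g\ge h-r$ on $T_\theta$. The free subsets of $T_\theta$ are therefore $\rho$-contact sets, and Lemma 1.1(a) gives $\delta(T_\theta)\ge\sigma>1/\lambda$.

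By Lemma 1.2, each element of $\partial f$ is within $\lambda\varepsilon$ of $\partial g$, whence $f^{**}\le g^{**}+\lambda\varepsilon j$. By symmetry, $\|f^{**}-g^{**}\|\le\lambda\|f-g\|$. Now any segment in the convex set $B(h,\rho)\cap P$ can be cut into finitely many pieces whose endpoints satisfy (3). Adding the estimates, we get $\operatorname{Lip}(h,\rho)\le\lambda$, and so $\operatorname{Lip}(h,\rho)\le1/\sigma$.

For the converse, let $F$ be a free $\rho$-contact set, with $x^*$ and $r$ as in (2), and let $\delta:=\delta(F)$. By Lemma 1.1(b) we may suppose that $F$ is flat, with normal $y^*$. For $\eta>0$ define
$$f:=\max(h-rj,\ x^*,\ x^*-\eta y^*),\qquad g:=\max(f-\eta\delta j,\ x^*-\eta y^*).$$
Both functions belong to $P$, and
$$h-(r+\eta)j\le f-\eta\delta j\le g\le f\le h+(r+\eta)j.$$
On $F$ we have $f=x^*$ and $g=x^*-\eta y^*$. Lemma 1.1(c) then gives
$$\|f-g\|\le\eta\delta,\qquad\|f^{**}-g^{**}\|\ge\eta.\tag{4}$$
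Taking $\eta<\rho-r$, we obtain $\operatorname{Lip}(h,\rho)\ge1/\delta$, hence $\operatorname{Lip}(h,\rho)\ge1/\sigma$. If $\sigma=0$, we fix $\eta:=\rho'-\rho$ and let $\delta$ tend to $0$ in (4); this proves the last assertion. □

In the setting of (1), the theorem gives back the known dimension-free bound. It also shows that no better bound in terms of $\pi(h)$, $\|h\|$ and $\rho$ exists in any space of dimension at least two.

**Corollary 1.4.** *Let $0<\rho<\alpha\le\beta$ and let $h\in H$ satisfy $\alpha j\le h\le\beta j$. Then $\operatorname{Lip}(h,\rho)\le(\beta+\rho)/(\alpha-\rho)$. If $d\ge2$, equality holds for some sublinear $h$ with $\pi(h)=\alpha$ and $\|h\|=\beta$.*

**Proof.** If (2) holds and $v\in\operatorname{co}F$, then $\alpha-r\le\langle x^*,v\rangle\le(\beta+r)\|v\|$. This proves the inequality.

For equality, take $e\in S$ and $y^*$ with $\|y^*\|=\langle y^*,e\rangle=1$, and let $h:=\max(\alpha j,\beta y^*)$. Given $r\in\,]0,\rho[$, put $s:=(\alpha-r)/(\beta+r)$. A line through $se$ parallel to $\ker y^*$ meets $S$ in two points. They form a free set $F$ with $\delta(F)\le s$. As $h=\alpha$ on $F$, (2) holds with $x^*:=(\beta+r)y^*$. It remains to let $r$ tend to $\rho$. □

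We turn to the characterization of the points where the modulus is finite. A *circuit* is a subset $Z$ of $S$ which is minimal for the property $0\in\operatorname{co}Z$. By Carathéodory's theorem, $Z$ is the vertex set of a simplex containing $0$ in its relative interior. Thus $\sum_{u\in Z}t_uu=0$ for unique positive weights $t_u$ of sum one, the proper subsets of $Z$ are linearly independent, and $\dim\operatorname{span}Z=|Z|-1$.

Let $\bar h$ be the lower semicontinuous hull of $h\in P$. We say that the circuit $Z$ is *null* for $h$ if $\sum t_u\bar h(u)=0$. For any given $x^*\in\partial h$ we have $x^*\le\bar h$, so this amounts to $x^*=\bar h$ on $Z$.

**Theorem 1.5.** *Let $h\in P$ and $x^*\in\partial h$. The following assertions are equivalent:*

*(a) the biconjugacy is Lipschitzian around $h$;*

*(b) it is uniformly continuous around $h$;*

*(c) there is no sequence $(F_n)$ of free sets with $\delta(F_n)\to0$ and $\max_{F_n}(h-x^*)\to0$.*

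*When $d<\infty$, they are also equivalent to each of the following:*

*(d) the biconjugacy is continuous around $h$;*

*(e) if $Z$ is a null circuit and $u\in Z$, no sequence $(v_n)$ in $S\setminus\operatorname{span}Z$ satisfies $v_n\to u$ and $h(v_n)\to\bar h(u)$.*

**Proof.** The implications (a)⇒(b)⇒(d) are obvious.

(b)⇒(c). A sequence as in (c) eventually consists of $\rho$-contact sets, whatever $\rho>0$ is. Then $\sigma(h,\rho)=0$ for all $\rho$, and Theorem 1.3 contradicts (b).

(c)⇒(a). If (a) fails, Theorem 1.3 provides free $(1/n)$-contact sets $G_n$ with $\delta(G_n)\to0$. The corresponding forms $x_n^*$ in (2) are bounded. Let $v_n=\sum_{u\in G_n}t_{n,u}u$ be a point of least norm in $\operatorname{co}G_n$. Then
$$0\le c_n:=\sum_{u\in G_n}t_{n,u}\,(h-x^*)(u)\le\frac1n+\langle x_n^*-x^*,v_n\rangle\to0.$$
Put $\theta_n:=\sqrt{c_n}+1/n$ and $F_n:=\{u\in G_n:(h-x^*)(u)\le\theta_n\}$. The total weight of $G_n\setminus F_n$ is at most $c_n/\theta_n\le\theta_n$. For large $n$ the set $F_n$ is therefore nonempty, and
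$$\delta(F_n)\le\frac{\|v_n\|+\theta_n}{1-\theta_n}\to0.$$
So (c) fails.

In the rest of the proof $d$ is finite.

(d)⇒(c). Suppose a sequence $(F_n)$ as in (c) exists. By Lemma 1.1(b) and compactness, we may assume that the $F_n$ are flat, with normals $y_n^*\to y^*$. Given $\eta>0$, let
$$f:=\max(h,\ x^*-\eta y^*).$$
Then $x^*\in\partial f$ and $\|f-h\|\le\eta$. On $F_n$ we have $y_n^*=\delta(F_n)$ and $|y^*|\le\delta(F_n)+\|y^*-y_n^*\|$. Hence
$$\varepsilon_n:=\max_{F_n}|f-x^*+\eta y_n^*|\to0.$$
The functions $g_n:=\max(f-\varepsilon_nj,\ x^*-\eta y_n^*)$ belong to $P$ and converge in $H$ to $\max(f,x^*-\eta y^*)=f$. Since $g_n=x^*-\eta y_n^*$ on $F_n$, Lemma 1.1(c) gives $\|f^{**}-g_n^{**}\|\ge\eta$. Thus $f$ is a point of discontinuity. As $\eta$ is arbitrary, (d) fails.

(e)⇒(c). Suppose again that $(F_n)$ exists. Passing to a subsequence, write $F_n=\{u_{1,n},\dots,u_{k,n}\}$ with $u_{i,n}\to u_i$. Then $h(u_{i,n})\to\langle x^*,u_i\rangle$, which forces $\langle x^*,u_i\rangle=\bar h(u_i)$. Also $0\in\operatorname{co}\{u_1,\dots,u_k\}$. Choose a minimal set $I$ of indices with $0\in\operatorname{co}\{u_i:i\in I\}$. Then $Z:=\{u_i:i\in I\}$ is a null circuit with $|I|$ elements. By (e), for large $n$ the independent vectors $u_{i,n}$, $i\in I$, all lie in $\operatorname{span}Z$. This is impossible, since that space has dimension $|I|-1$.

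(c)⇒(e). Let $Z=\{u_1,\dots,u_k\}$ be a null circuit, and let $(v_n)$ be a sequence as in (e) for $u=u_1$. The set $\{v_n,u_2,\dots,u_k\}$ is free, and freeness is an open condition. So for $i\ge2$ we can choose $u_{i,n}\in S$ with
$$\|u_{i,n}-u_i\|<1/n,\qquad |h(u_{i,n})-\bar h(u_i)|<1/n,$$
in such a way that $F_n:=\{v_n,u_{2,n},\dots,u_{k,n}\}$ is free. The sequence $(F_n)$ contradicts (c). □

We do not know whether (d) implies (a) when $d=\infty$.

For continuous functions the criterion takes a simple form, and in finite dimension the modulus can be read on $h$ itself. For $x^*\in\partial h$ put
$$N(h,x^*):=\{u\in S:\langle x^*,u\rangle=h(u)\}.$$
Hyperplanes are understood to pass through $0$.

**Theorem 1.6.** *Let $h\in P$ be continuous.*

*(a) If $2\le d<\infty$, then*
$$\frac1{\operatorname{lip}(h)}=\min\{\delta(F):\ x^*\in\partial h,\ F\subset N(h,x^*),\ 1\le|F|\le d\}.\tag{5}$$
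*The biconjugacy is Lipschitzian around $h$ if and only if the restriction of $h$ to each hyperplane is transdefinite positive.*

*(b) If $d=\infty$, the biconjugacy is Lipschitzian around $h$ if and only if $h$ is transdefinite positive.*

**Proof.** (a) A set $F$ as in (5) is a limit of free sets for $d_H$. By continuity of $h$, these are eventually $\rho$-contact sets, for each $\rho>0$. So $\sigma(h,\rho)\le\delta(F)$.

Conversely, take free $(1/n)$-contact sets $F_n$ with $\delta(F_n)\le\sigma(h,1/n)+1/n$. Along a subsequence, the associated forms converge to some $x^*\in\partial h$, and $(F_n)$ converges to a subset $F$ of $N(h,x^*)$ with at most $d$ elements. Hence $\delta(F)\le\lim_n\sigma(h,1/n)$. With Theorem 1.3, this proves (5).

The minimum in (5) vanishes exactly when some null circuit has at most $d$ elements, that is, lies in a hyperplane. It remains to check that, for any subspace $Y\ne\{0\}$,
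$$h|_Y\text{ is transdefinite positive}\iff Y\text{ contains no null circuit}.\tag{6}$$
If $h\ge\ell+\alpha j$ on $Y$ with $\ell$ linear and $\alpha>0$, then $\sum t_uh(u)\ge\alpha$ for each circuit in $Y$.

Conversely, suppose $Y$ contains no null circuit, and let $x^*\in\partial h$. The convex hull of the compact set $N(h,x^*)\cap Y$ does not contain $0$, so some $y^*$ is positive on that set. On the compact set $\{u\in S\cap Y:\langle y^*,u\rangle\le0\}$, the function $h-x^*$ is bounded below by a positive number. Therefore, for small $t>0$, the function $h-x^*+ty^*$ is positive on $S\cap Y$, and its minimum there is positive.

(b) Sufficiency follows from Corollary 1.4 after subtracting a linear form. Let $h\notin P_0$, $x^*\in\partial h$ and $r>0$. The set $T:=\{u\in S:(h-x^*)(u)<r\}$ is nonempty and open in $S$. We claim that $\delta(T)=0$. Otherwise some $y^*$ of norm one satisfies $y^*\ge\delta(T)>0$ on $T$. Then $h-x^*+\frac r2y^*\ge\frac r2\delta(T)$ on $S$, contrary to $h\notin P_0$.

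Since $d=\infty$, each finite subset of $T$ can be approximated by free subsets of $T$. So $T$ contains free sets with arbitrarily small $\delta$. As $r$ is arbitrary, Theorem 1.5(c) fails. □

The continuity of $h$ matters in both parts. If $h$ equals $0$ at two antipodal points of $S$ and $1$ on the rest of $S$, then $h\notin P_0$, and $h$ is not transdefinite positive on any hyperplane through these points. Yet Theorem 1.5(c) holds with $x^*=0$.

The next result gives a counterpart of (1) under the weaker hypothesis, and describes the boundary points which are gained.

**Proposition 1.7.** *Let $2\le d<\infty$.*

*(a) Let $h\in P$ be Lipschitzian with rate $k$, and let $\alpha>0$. Suppose that on each hyperplane $h-\alpha j$ majorizes some linear form. Then*
$$\operatorname{Lip}(h,\rho)\le\frac{\|h\|+k+\alpha+\rho}{\alpha-\rho}\qquad(0<\rho<\alpha).$$

*(b) Among the continuous elements of $P\setminus P_0$, those with $\operatorname{lip}(h)<\infty$ form a dense open subset. Every continuous $h\in P\setminus P_0$ satisfies $\operatorname{lip}(h)\ge d$.*

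**Proof.** (a) Let $F$ be a free $\rho$-contact set, with $x^*$ as in (2), and let $v=\sum t_uu\in\operatorname{co}F$ have norm $\delta:=\delta(F)$. There are at most $d$ vectors $u-v$, $u\in F$, and $\sum t_u(u-v)=0$. They therefore lie in a hyperplane, and
$$\alpha(1-\delta)\le\sum t_uh(u-v)\le\sum t_uh(u)+k\delta\le\rho+\langle x^*,v\rangle+k\delta\le\rho+(\|h\|+\rho+k)\delta.$$
Theorem 1.3 gives the estimate.

(b) Openness is clear. Let $h\in P\setminus P_0$ be continuous. Subtracting an element of $\partial h$, we may assume $h\ge0$. By (6), $h$ vanishes on a circuit $Z$.

If $|Z|\le d$, then $\operatorname{lip}(h)=\infty$. If $|Z|=d+1$, some weight $t_u$ is at most $1/(d+1)$. The point $-t_uu/(1-t_u)$ lies in $\operatorname{co}(Z\setminus\{u\})$ and has norm at most $1/d$, so $\operatorname{lip}(h)\ge d$ by (5).

To prove density, split the terms of $\sum t_uu=0$ so as to get $x_0+\dots+x_d=0$, each $x_i$ being a positive multiple of an element of $Z$. Perturb $x_1,\dots,x_d$ into a basis, adjust $x_0$ so that the sum remains $0$, and normalize. Given $\varepsilon>0$, this produces a circuit $Z'$ with $d+1$ elements on which $h\le\varepsilon$. Define $f\in H$ by
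$$f(u):=\max(h(u)-\varepsilon,0)+\varepsilon\operatorname{dist}(u,Z')\qquad(u\in S).$$
Then $f$ is continuous and nonnegative, $\|f-h\|\le2\varepsilon$, and $Z'$ is the only null circuit for $f$. By (6) and Theorem 1.6, $f\in P\setminus P_0$ and $\operatorname{lip}(f)<\infty$. □

Thus the dimension, which is superfluous in (1), cannot be avoided at continuous boundary points.

## 2. Applications

From now on $X$ is Euclidean, $2\le d<\infty$, and $X^*$ is identified with $X$. Let $\mathcal K$ be the set of nonempty compact convex subsets of $X$, and let $h_C$ be the support function of $C\in\mathcal K$. Recall that $d_H(C,C')=\|h_C-h_{C'}\|$. The Minkowski difference of $C,D\in\mathcal K$ is
$$C\overset{*}{-}D:=\{x\in X:D+x\subset C\}=\partial(h_C-h_D).$$
Its domain is the closed set $\Delta$ of pairs $(C,D)$ for which it is nonempty, endowed with the distance $d_H(C,C')+d_H(D,D')$. On $\Delta$, the support function of $C\overset{*}{-}D$ is $(h_C-h_D)^{**}$.

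Lipschitz estimates around $(A,B)$ are given in [12, Prop. 2.6] when $A\overset{*}{-}B$ contains a ball. The closing remark of [12] calls for better rates when the subtracted set is fixed, and we start with this case. Lower bounds do not follow from Section 1, since the perturbations must now come from convex sets.

Fix $(A,B)\in\Delta$, and write $h:=h_A-h_B$ and $N(x):=N(h,x)$. For $u\in S$ let
$$B(u):=\{b\in B:\langle b,u\rangle=h_B(u)\}$$
be the face of $B$ in the direction $u$. Call a free set $F$ *separated* if the faces $B(u)$, $u\in F$, are pairwise disjoint. Let $\mathcal F_B$ be the closure, for $d_H$, of the family of separated free sets. It is compact and contains the singletons, so we can define
$$\sigma_B(A):=\min\{\delta(F):\ x\in A\overset{*}{-}B,\ F\subset N(x),\ F\in\mathcal F_B\}.$$

**Proposition 2.1.** *Let $(A,B)\in\Delta$ with $\operatorname{int}A\ne\emptyset$. The Lipschitz modulus at $A$ of the mapping $C\mapsto C\overset{*}{-}B$, defined on $\{C:(C,B)\in\Delta\}$, is $1/\sigma_B(A)$. If $\sigma_B(A)=0$, this mapping has points of discontinuity arbitrarily close to $A$.*

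**Proof.** Write $\sigma:=\sigma_B(A)$.

*Upper estimate.* Let $0<1/\lambda<\sigma'<\sigma$. The compactness argument used for (5) gives $\rho>0$ such that $\delta(F)\ge\sigma'$ for every separated free $\rho$-contact set $F$ of $h$. Take distinct $C,C'$ in the domain, at distance less than $\rho/3$ from $A$. Put $g:=h_C-h_B$ and $\varepsilon:=d_H(C,C')$, so that $\|g-h\|+\varepsilon<\rho$.

Let $z\in X$ satisfy $0<m:=m_g(z)\le\varepsilon$, and let
$$T:=\{u\in S:\langle z,u\rangle-g(u)=m\}.$$
As in the proof of Theorem 1.3, $0\notin\operatorname{co}T$ and the free subsets of $T$ are $\rho$-contact sets.

They are also separated. Indeed, let $u,u'\in T$ and $b\in B(u)\cap B(u')$. The function $\psi:=\langle z+b,\cdot\rangle-h_C$ is superadditive, is majorized by $mj$, and equals $m$ at $u$ and $u'$. Hence $2m\le m\|u+u'\|$, and $u=u'$.

Lemma 1.1(a) now gives $\delta(T)\ge\sigma'$. Since $g$ is continuous, the sets $T_\theta$ of Lemma 1.2 converge to $T$ as $\theta\uparrow m$. So $\delta(T_\theta)>1/\lambda$ for some $\theta\in\,]0,m[$. That lemma, applied also with $C$ and $C'$ exchanged, yields $d_H(C\overset{*}{-}B,C'\overset{*}{-}B)\le\lambda\varepsilon$.

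*Lower estimate.* After translating $B$, we may assume that the minimum defining $\sigma$ is attained with $x=0$, so that $B\subset A$. By the definition of $\mathcal F_B$ and Lemma 1.1(b), there are separated flat sets $F_n$, with normals $y_n$, such that
$$\delta_n:=\delta(F_n)\to\sigma,\qquad\gamma_n:=\max_{F_n}(h_A-h_B)\to0.$$

We use an elementary fact. If $K\in\mathcal K$ contains $a+rU$ and $0\le s\le r$, the homothetic set $K^s:=(1-s/r)K+(s/r)a$ satisfies
$$K^s+sU\subset K,\qquad a+(r-s)U\subset K^s,\qquad d_H(K^s,K)\le\frac sr\operatorname{diam}K.\tag{7}$$

Fix a ball $a+rU\subset A$ with $r>0$, put $c:=2r^{-1}\operatorname{diam}A$, and let $\eta\in\,]0,r/4]$. For $n$ so large that $\gamma_n\le\eta$, and for $0\le t\le\eta$, set
$$C_{n,t}:=\{w\in A+\eta U:\ \langle w,u\rangle\le h_B(u)-t\delta_n\ \ \forall u\in F_n\}.$$
By (7), $A^{2\eta}\subset C_{n,t}\subset A+\eta U$. Thus $C_{n,t}$ contains $a+(r/2)U$, and $d_H(C_{n,t},A)\le c\eta$. It also contains $B-ty_n$, so it is in the domain.

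Each $z\in C_{n,t}\overset{*}{-}B$ satisfies $\langle z,\cdot\rangle\le-t\delta_n$ on $\operatorname{co}F_n$. Evaluating at the point of least norm, we get
$$\operatorname{dist}(0,C_{n,t}\overset{*}{-}B)\ge t.\tag{8}$$

Fix $n$. As $F_n$ is separated and $B$ is compact, the caps
$$\{b\in B:\langle b,u\rangle\ge h_B(u)-2t\delta_n\},\qquad u\in F_n,$$
are pairwise disjoint for small $t>0$. If $b\in B$ lies in no cap, then $b\in C_{n,t}$. If it lies in the cap of $u$, then it lies in no other one, and $b-t\delta_nu\in C_{n,t}$. Consequently $B\subset C':=C_{n,t}+t\delta_nU$, that is, $0\in C'\overset{*}{-}B$.

The sets $C'$ and $C_{n,t}$ are at distance $t\delta_n$ from each other and within $(c+1)\eta$ of $A$. By (8), their differences with $B$ are at distance at least $t$. Letting $n\to\infty$ and then $\eta\to0$, we see that the modulus is at least $1/\sigma$.

*Discontinuity.* Let $\sigma=0$ and keep $\eta$ fixed. Apply (7) to $K:=C_{n,0}$, with the ball $a+(r/2)U$ and $s:=\eta\delta_n$. It gives $K^s\subset C_{n,\eta}\subset K$, whence $d_H(C_{n,0},C_{n,\eta})\to0$. On the other hand $0\in C_{n,0}\overset{*}{-}B$, and (8) holds with $t=\eta$. So the mapping is not uniformly continuous on
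$$\{C:(C,B)\in\Delta,\ d_H(C,A)\le c\eta\}.$$
This set is compact by Blaschke's selection theorem, so it contains a point of discontinuity. □

We can now let both sets vary. The criterion involves the covering of shadows, a relation studied for its own sake by Klain [10].

**Theorem 2.2.** *For every $(A,B)\in\Delta$, the Lipschitz modulus of the Minkowski difference at $(A,B)$ is the number $\operatorname{lip}(h_A-h_B)$ given by (5). The following assertions are equivalent:*

*(a) the Minkowski difference is Lipschitzian around $(A,B)$;*

*(b) it is continuous around $(A,B)$;*

*(c) for each hyperplane $Y$, the orthogonal projection of $B$ on $Y$ can be translated into the interior, relative to $Y$, of the projection of $A$.*

*If $\operatorname{int}A\ne\emptyset$, they are also equivalent to the Lipschitz property of $C\mapsto C\overset{*}{-}B$ around $A$, and to its continuity around $A$.*

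**Proof.** The mapping $(C,D)\mapsto h_C-h_D$ is nonexpansive from $\Delta$ into $P$. So the modulus is at most $\operatorname{lip}(h)$.

For $s>0$ put $A_s:=A+sU$ and $B_s:=B+sU$. Then $h_{A_s}-h_{B_s}=h$, and $\operatorname{int}A_s\neq\emptyset$. The faces $B_s(u)=B(u)+su$ are pairwise disjoint. Indeed, if $b+su=b'+su'$ with $b\in B(u)$ and $b'\in B(u')$, then
$$0\le\langle b-b',u-u'\rangle=-s\|u-u'\|^2.$$
Hence $\mathcal F_{B_s}$ consists of all nonempty subsets of $S$ with at most $d$ elements, and $\sigma_{B_s}(A_s)=1/\operatorname{lip}(h)$ by (5).

Any neighborhood of $(A,B)$ is a neighborhood of $(A_s,B_s)$ for small $s$. Proposition 2.1 therefore shows that the modulus is at least $\operatorname{lip}(h)$, and that (b) fails if $\operatorname{lip}(h)=\infty$. Thus (a) and (b) are both equivalent to $\operatorname{lip}(h)<\infty$.

The restrictions of $h_A$ and $h_B$ to a hyperplane $Y$ are the support functions of the projections $A_Y$ and $B_Y$. For $y\in Y$ and $\alpha>0$, the inequality $h\ge\langle y,\cdot\rangle+\alpha j$ on $Y$ means that $B_Y+y+\alpha(U\cap Y)\subset A_Y$. By Theorem 1.6, (c) is equivalent to $\operatorname{lip}(h)<\infty$ as well.

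Finally, let $\operatorname{int}A\ne\emptyset$. Since $\sigma_B(A)\ge1/\operatorname{lip}(h)$, in view of Proposition 2.1 we only have to show that $\operatorname{lip}(h)=\infty$ implies $\sigma_B(A)=0$. Translate $B$ so that $B\subset A$, and let $Z\subset N(0)$ be a circuit of least cardinality. Then $|Z|\le d$.

Suppose that two distinct elements $u,u'$ of $Z$ admit some $b\in B(u)\cap B(u')$. Then $h_A(u)=\langle b,u\rangle$ and $h_A(u')=\langle b,u'\rangle$. Since $A$ has positive width in every direction, $u'\ne-u$, and so $w:=t_uu+t_{u'}u'\ne0$. Moreover
$$h_A(w)\le\langle b,w\rangle\le h_B(w)\le h_A(w),$$
so $w/\|w\|\in N(0)$. Replacing $u$ and $u'$ by $w/\|w\|$ gives a smaller subset of $N(0)$ whose convex hull contains $0$, a contradiction.

The faces $B(u)$, $u\in Z$, are thus pairwise disjoint. They remain so under small perturbations of the points of $Z$, because $u\mapsto B(u)$ has a compact graph. Hence $Z\in\mathcal F_B$ and $\sigma_B(A)=0$. □

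**Remark.** Let $B=U$. If $A$ is a regular simplex circumscribed about $B$, then $A\overset{*}{-}B=\{0\}$ and $N(0)$ consists of the $d+1$ facet normals. The Minkowski difference is Lipschitzian around $(A,B)$, with modulus exactly $d$, although its value has no interior point. In particular, the bound $d$ in Proposition 1.7(b) is attained. If $A$ is a circumscribed cube, the difference is again $\{0\}$, but (c) fails and there are discontinuities arbitrarily close to $(A,B)$.

When $\operatorname{int}A\ne\emptyset$, the moduli of Proposition 2.1 and Theorem 2.2 are finite together, but their ratio can be arbitrarily large. For $B=\{0\}$ and a plane triangle $A$ with smallest angle $\theta$, they are $1$ and $1/\sin(\theta/2)$ respectively.

## References

[1] D. Azé, J.-N. Corvellec: On the sensitivity analysis of Hoffman constants for systems of linear inequalities, SIAM J. Optim. 12 (2002) 913–927.

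[2] M. V. Balashov, D. Repovš: Polyhedral approximations of strictly convex compacta, J. Math. Anal. Appl. 374 (2011) 529–537.

[3] J. V. Burke, P. Tseng: A unified analysis of Hoffman's bound via Fenchel duality, SIAM J. Optim. 6 (1996) 265–282.

[4] J. Camacho, M. J. Cánovas, J. Parra: From calmness to Hoffman constants for linear semi-infinite inequality systems, SIAM J. Optim. 32 (2022) 2859–2878.

[5] M. J. Cánovas, A. L. Dontchev, M. A. López, J. Parra: Metric regularity of semi-infinite constraint systems, Math. Program. 104 (2005) 329–346.

[6] M. J. Cánovas, D. Klatte, M. A. López, J. Parra: Metric regularity in convex semi-infinite optimization under canonical perturbations, SIAM J. Optim. 18 (2007) 717–732.

[7] M. J. Cánovas, M. A. López, B. S. Mordukhovich, J. Parra: Variational analysis in semi-infinite and infinite programming, I: Stability of linear inequality systems of feasible solutions, SIAM J. Optim. 20 (2009) 1504–1526.

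[8] I. Ekeland: On the variational principle, J. Math. Anal. Appl. 47 (1974) 324–353.

[9] A. J. Hoffman: On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952) 263–265.

[10] D. A. Klain: Containment and inscribed simplices, arXiv:0905.3514 (2009).

[11] Z.-Q. Luo, P. Tseng: Perturbation analysis of a condition number for linear systems, SIAM J. Matrix Anal. Appl. 15 (1994) 636–660.

[12] J.-P. Penot: Lipschitzian behavior of the Fenchel biconjugacy, J. Convex Anal. 9 (2002) 601–607.

[13] E. S. Polovinkin, M. V. Balashov: Elements of Convex and Strongly Convex Analysis, Fizmatlit, Moscow (2007) (in Russian).

[14] S. M. Robinson: An application of error bounds for convex programming in a linear space, SIAM J. Control 13 (1975) 271–273.
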